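# SHARP RELAXATION BOUNDS FOR A HYBRID EXTRAGRADIENT METHOD IN HADAMARD SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maluleka, Ugwunnadi, Okeke and Aphane combined farthest-point extragradient steps for pseudomonotone equilibrium problems with a $\theta$-generalized demimetric mapping relaxed by a factor $\sigma\tau$. We determine how large $\theta\sigma\tau$ can be. Given upper bounds on the Mann weights and on the variable step sizes, the latter in the usual range, we find an explicit $\omega^*\in(2,4)$ such that the method always converges if and only if $\theta\sigma\tau\le\omega^*$. For the minimization of one convex function, with a constant step and Mann weights tending to $\gamma$, the threshold depends on the geometry. It is $2/\gamma$ in Hilbert spaces. For $\gamma<1/2$ it drops to $2(2-3\gamma)/(1-\gamma)^2$ in Hadamard spaces, and already on three-dimensional Hadamard manifolds. If $\theta\sigma\tau>9/2$, no admissible control sequences make the method converge in all Hadamard spaces, even for convex minimization.

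**Keywords.** CAT(0) space; Extragradient method; Generalized demimetric mapping; Over-relaxation; Pseudomonotone equilibrium problem.

## 1. Introduction

Let $S$ be a nonempty closed convex subset of a Hadamard space $X$. The equilibrium problem [5] for $L:S\times S\to\mathbb R$ asks for $p\in S$ with $L(p,q)\ge0$ for every $q\in S$. We write $EP(L)$ for its solution set. For pseudomonotone bifunctions of Lipschitz type, it can be solved by the extragradient method [14]. Khatibzadeh and Mohebbi [10] carried this method and its Halpern regularization over to Hadamard spaces.

One often requires the solution to lie also in the fixed point set $F(T)$ of a mapping $T$. The following class comes from Kawasaki and Takahashi [9]. Its CAT(0) version [13, 15] uses the quasilinearization recalled in Section 2.

**Definition 1.1.** Let $\theta>0$. A mapping $T:S\to S$ with $F(T)\neq\emptyset$ is *$\theta$-generalized demimetric* if $d^2(z,Tz)\le\theta\langle\overrightarrow{zp},\overrightarrow{zTz}\rangle$ for all $z\in S$ and $p\in F(T)$. Equivalently,
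$$d^2(Tz,p)\le d^2(z,p)+(1-2/\theta)\,d^2(z,Tz).\tag{1.1}$$

To find a point of $\Gamma=F(T)\cap\bigcap_{i=1}^NEP(L_i)$, Maluleka et al. [11] proposed the scheme
$$\begin{cases}
w_{ki}=\operatorname{argmin}_{y\in S}\{L_i(p_k,y)+\frac1{2\lambda_k}d^2(p_k,y)\},\\
z_{ki}=\operatorname{argmin}_{y\in S}\{L_i(w_{ki},y)+\frac1{2\lambda_k}d^2(p_k,y)\},\\
z_k=\text{a point among }z_{k1},\dots,z_{kN}\text{ farthest from }p_k,\\
q_k=(1-\sigma\tau)z_k\oplus\sigma\tau Tz_k,\\
v_k=\hat\beta_kp_k\oplus\hat\gamma_kq_k,\qquad p_{k+1}=\alpha_ku\oplus(1-\alpha_k)v_k.
\end{cases}\tag{1.2}$$
Here $u,p_1\in S$ and $\sigma,\tau\in(0,1]$. The positive weights satisfy $\alpha_k+\beta_k+\gamma_k=1$, and $\hat\beta_k=\beta_k/(1-\alpha_k)$, $\hat\gamma_k=\gamma_k/(1-\alpha_k)$. We have merged their two successive relaxations of $T$ and bracketed the last step as in their proof. Throughout, we put
$$\omega=\theta\sigma\tau,\qquad\kappa=1-2/\omega.$$

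Theorem 3.1 of [11] asserts that $p_k\to P_\Gamma u$, with no upper bound on $\omega$. Its proof treats $z_k\mapsto q_k$ as quasi-nonexpansive, which is guaranteed only for $\omega\le2$. For larger $\omega$ this step can move away from $\Gamma$, although the extragradient step and the Mann average may make up for it. We determine how much they can make up.

In Section 3 we find the exact range of $\omega$ for variable step sizes. In Section 4 we treat convex minimization with a constant step and $\gamma_k\to\gamma$. There the threshold is $2/\gamma$ in Hilbert spaces, whereas in Hadamard spaces it is
$$\Omega(\gamma)=\begin{cases}2(2-3\gamma)/(1-\gamma)^2,&0<\gamma\le1/2,\\ 2/\gamma,&1/2\le\gamma<1.\end{cases}\tag{1.3}$$
Note that $\Omega(\gamma)<2/\gamma$ for $\gamma<1/2$, and that $\max\Omega=\Omega(1/3)=9/2$. Thus a small Mann weight compensates for any over-relaxation in a Hilbert space, but lowering the weight below $1/3$ is harmful in Hadamard spaces.

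The closest earlier work known to us concerns compositions in Hilbert spaces. Cegielski [7] showed that, for a suitable range of constants, composing a $\rho$-strongly quasi-nonexpansive mapping with a $\kappa$-demicontractive one gives the demicontractive constant $\rho\kappa/(\rho-\kappa)$. See [2] for the analogous rule for conically averaged operators. Our Theorem 3.3 starts from the metric form of this rule. We add the best constant $\rho$ for the extragradient step, convergence at the endpoint, and divergent orbits beyond it. For a proximal step the rule gives $\omega<2(2-\gamma)$, and both thresholds of Section 4 are strictly larger than this bound.

## 2. Preliminaries

We refer to [1, 3, 6] for the following facts. The quasilinearization is
$$\langle\overrightarrow{pq},\overrightarrow{yz}\rangle=\tfrac12\big(d^2(p,z)+d^2(q,y)-d^2(p,y)-d^2(q,z)\big),$$
and it is at most $d(p,q)d(y,z)$. The metric of $X$ is jointly convex, and
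$$d^2((1-r)p\oplus rq,z)\le(1-r)d^2(p,z)+rd^2(q,z)-r(1-r)d^2(p,q),\tag{2.1}$$
$$d^2(z,v)+d^2(p,y)\le d^2(p,v)+d^2(z,y)+d^2(p,z)+d^2(v,y).\tag{2.2}$$
In a Hilbert space, (2.1) is an equality.

Let $f:S\to\mathbb R$ be convex and lower semicontinuous (lsc). Then $f+\frac1{2\lambda}d^2(p,\cdot)$ has a unique minimizer $z$, the map $p\mapsto z$ is nonexpansive, and
$$d^2(z,y)\le d^2(p,y)-d^2(p,z)+2\lambda(f(y)-f(z))\qquad(y\in S).\tag{2.3}$$

Every bounded sequence in $S$ has a subsequence that $\Delta$-converges to a point of $S$. Perturbations tending to zero do not change $\Delta$-limits, and convex lsc functions are $\Delta$-lsc. The mapping $T$ is *$\Delta$-demiclosed* if $Tp=p$ whenever a bounded sequence $\{z_k\}$ $\Delta$-converges to $p$ and $d(z_k,Tz_k)\to0$.

We call a problem *admissible* if $\Gamma\ne\emptyset$, $T$ is $\theta$-generalized demimetric and $\Delta$-demiclosed, and each $L=L_i$ satisfies the following conditions with constants $c_1,c_2>0$:

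- (A1) $L(p,\cdot)$ is convex and lsc;
- (A2) $L(p,q)\ge0$ implies $L(q,p)\le0$;
- (A3) $L(p,z)-L(p,q)-L(q,z)\le c_1d^2(p,q)+c_2d^2(q,z)$;
- (A4) $L(\cdot,q)$ is $\Delta$-upper semicontinuous.

Conditions (A2) and (A3) give $L(p,p)=0$. The set $\Gamma$ is closed and convex [11, Lemmas 2.4 and 2.6]. The control sequences are *admissible* if

- (C1) $\alpha_k\to0$ and $\sum\alpha_k=\infty$;
- (C2) $0<\liminf\gamma_k\le\limsup\gamma_k<1$;
- (C3) $0<a\le\lambda_k\le b<\min\{1/(2c_1),1/(2c_2)\}$.

The upper limit in (C3) is left unspecified in [11]. We take the usual one, which their proof uses.

The next lemma is a variant of a standard one; compare [8].

**Lemma 2.1.** *Assume (C1). Let $W_k,G_k\ge0$, $\sup e_k<\infty$, and*
$$W_{k+1}\le(1-\alpha_k)W_k+\alpha_ke_k-G_k$$
*for large $k$. If $\limsup e_k\le0$ along every subsequence on which $G_k\to0$, then $W_k\to0$.*

*Proof.* Given $\varepsilon>0$, there is $\delta>0$ such that, for each large $k$, either $e_k\le\varepsilon$ or $G_k\ge\delta$. In both cases $\alpha_ke_k-G_k\le\alpha_k\varepsilon$ for large $k$. Since $\sum\alpha_k=\infty$, we get $\limsup W_k\le\varepsilon$. □

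## 3. Main Results

For $s,t\in(0,1/2)$, define
$$\rho(s,t)=\min\Big\{\frac{1-2s+(1-2t)h^2}{(1+h)^2}:\ 0\le h\le\sqrt{\frac s{1-t}}\Big\}.\tag{3.1}$$
The minimum is attained at $h=\min\{\sqrt{s/(1-t)},\,(1-2s)/(1-2t)\}$. The function $\rho$ is continuous, and $0<\rho\le1-2s$.

**Lemma 3.1.** *Let $L$ satisfy (A1)–(A3), and let $\lambda c_1\le s$ and $\lambda c_2\le t$. Let $w,z$ be obtained from $p$ by the first two lines of (1.2) with step $\lambda$. Then*
$$d^2(z,p^*)\le d^2(p,p^*)-\rho(s,t)\,d^2(p,z)\qquad(p^*\in EP(L)).$$

*Proof.* Add (2.3) for $w$, tested at $z$, to (2.3) for $z$, tested at $y$. By (A3) we obtain, as in [10],
$$d^2(z,y)\le d^2(p,y)+2\lambda L(w,y)-(1-2s)d^2(p,w)-(1-2t)d^2(w,z).\tag{3.2}$$
The choice $y=w$ gives $(1-t)d^2(w,z)\le s\,d^2(p,w)$. Now take $y=p^*$, and use $L(w,p^*)\le0$ and $d(p,z)\le d(p,w)+d(w,z)$. □

For an admissible problem, write $p^*=P_\Gamma u$, $\Phi=d^2(\cdot,p^*)$, and
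$$A_k=d(p_k,z_k),\qquad B_k=d(p_k,q_k),\qquad D_k=d(z_k,q_k).$$
By (1.1) and (2.1), $\Phi(q_k)\le\Phi(z_k)+\kappa D_k^2$. Two more applications of (2.1) give
$$\Phi(v_k)\le\Phi(p_k)+\hat\gamma_k\big[\Phi(z_k)-\Phi(p_k)+\kappa D_k^2-\hat\beta_kB_k^2\big],\tag{3.3}$$
$$\Phi(p_{k+1})\le(1-\alpha_k)\Phi(v_k)+\alpha_k\big[\Phi(u)-(1-\alpha_k)d^2(u,v_k)\big].\tag{3.4}$$

**Lemma 3.2.** *Let the problem and controls be admissible, and let $\{p_k\}$ be bounded. Along any subsequence on which $A_k,B_k\to0$, we have $\liminf d^2(u,v_k)\ge\Phi(u)$.*

*Proof.* Pass to a further subsequence that realizes the lower limit and on which $p_k$ $\Delta$-converges to some $p$. By the choice of $z_k$, we have $d(p_k,z_{ki})\to0$ for every $i$. Inequality (3.2) with $y=p^*$ gives $d(p_k,w_{ki})\to0$. With arbitrary $y$, it gives $\liminf L_i(w_{ki},y)\ge0$. Thus $p\in EP(L_i)$ by (A4).

Also $\sigma\tau\,d(z_k,Tz_k)=D_k\le A_k+B_k\to0$, so $p\in\Gamma$. Since $v_k$ $\Delta$-converges to $p$, we have $\liminf d(u,v_k)\ge d(u,p)\ge d(u,p^*)$. □

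Fix $\gamma\in(0,1)$ and $c_1,c_2,b$ as in (C3). Put $\beta=1-\gamma$ and
$$\omega^*=2+\frac{2\beta\rho}{\beta+\gamma\rho},\qquad\rho=\rho(bc_1,bc_2).$$
Then $2<\omega^*<4$, and $\omega\le\omega^*$ is equivalent to $\kappa\le\rho\beta/(\rho+\beta)$.

**Theorem 3.3.** *Let the problem and controls be admissible, with $\hat\gamma_k\le\gamma$ for all $k$. If $\theta\sigma\tau\le\omega^*$, then the sequence (1.2) converges strongly to $P_\Gamma u$.*

*Proof.* The preceding inequalities remain valid when $\kappa$ is increased, so we use them with $\kappa=\rho\beta/(\rho+\beta)$. Set
$$G_k=\rho A_k^2+\beta B_k^2-\kappa D_k^2=\frac{(\rho A_k-\beta B_k)^2}{\rho+\beta}+\kappa\big[(A_k+B_k)^2-D_k^2\big]\ge0.$$
Lemma 3.1, (3.3) and (3.4) yield
$$\Phi(p_{k+1})\le(1-\alpha_k)\Phi(p_k)+\alpha_k\big[\Phi(u)-(1-\alpha_k)d^2(u,v_k)\big]-\gamma_kG_k.$$
Hence $\{p_k\}$ and $\{z_k\}$ are bounded. So is $\{q_k\}$, because $D_k\le\omega\,d(z_k,p^*)$. By Lemmas 2.1 and 3.2, it suffices to prove that $A_k,B_k\to0$ along every subsequence on which $G_k\to0$.

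Suppose not. Along a further subsequence, $A_k\to A>0$, $B_k\to B=\rho A/\beta$ and $D_k\to A+B$. Put
$$\tilde p_k=\tfrac{B_k}{A_k+B_k}z_k\oplus\tfrac{A_k}{A_k+B_k}q_k.$$
By (2.1), $d^2(p_k,\tilde p_k)\le A_kB_k\big(1-D_k^2/(A_k+B_k)^2\big)\to0$. Thus $\Phi(\tilde p_k)-\Phi(p_k)\to0$. On the other hand, (2.1) and $\kappa(A+B)=\rho A$ give
$$\limsup\big(\Phi(\tilde p_k)-\Phi(p_k)\big)\le-\rho A^2+\kappa A(A+B)-AB=-AB<0,$$
a contradiction. □

To prove that $\omega^*$ is optimal, we first construct an extremal bifunction on an interval.

**Lemma 3.4.** *Let $s,t\in(0,1/2)$, let $h$ be the minimizer in (3.1), and put $c=1+h$. Let $I=[-\Xi,\Xi]$ with $\Xi>c$. There is a continuous $\ell:I\times I\to\mathbb R$ satisfying (A1)–(A3) with constants $s,t$, such that*

1. *$|\ell(\xi,\xi')|\le M|\xi-\xi'|$ for some $M$;*
2. *$\ell(0,\xi)+\xi^2/2$ is minimized at $1$, and $\ell(1,\xi)+\xi^2/2$ is minimized at $c$;*
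3. *$c^2+2\ell(1,c)=\rho(s,t)c^2$.*

*Proof.* We have $th^2\le(1-t)h^2\le s$. Hence $U:=1+s/h+th\ge c$. For $\delta\ge0$, let
$$V(\delta)=\inf_{0<l\le h}\Big(\frac{s\delta^2}l+tl\Big)=2\sqrt{st}\,\delta+\frac sh\big(\delta-h\sqrt{t/s}\big)_+^2 .$$
Then $V$ is increasing, $V(0)=0$, $V(1)=U-1$, and $V'$ is $(2s/h)$-Lipschitz. Therefore
$$V(\delta_1)-V(\delta_2)\le V(\delta_1-\delta_2)+\tfrac{2s}h\delta_2(\delta_1-\delta_2)\qquad(\delta_1\ge\delta_2\ge0).\tag{3.5}$$
Put $\delta(\xi)=\min\{1,(1-\xi)_+\}$ and $M=U+\Xi+2$. On $[-\Xi,c]^2$, define
$$\ell(\xi,\xi')=-\int_\xi^{\xi'}H(\xi,\zeta)\,d\zeta,\qquad
H(\xi,\zeta)=\begin{cases}M,&\zeta<\xi,\\U+2s\delta(\xi),&\xi\le\zeta<1,\\U-V(\delta(\xi)),&\zeta\ge\max\{\xi,1\}.\end{cases}$$
Here $1\le H\le M$, and $H$ is nonincreasing in $\zeta$. Thus $\ell$ is continuous, satisfies (1), and is convex and decreasing in $\xi'$. It has the sign of $\xi-\xi'$, which gives (A2).

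For (A3), we must bound
$$Q=\ell(\xi_1,\xi_3)-\ell(\xi_1,\xi_2)-\ell(\xi_2,\xi_3)=\int_{\xi_2}^{\xi_3}\big(H(\xi_2,\zeta)-H(\xi_1,\zeta)\big)d\zeta.$$
If $\xi_3\le\xi_2$, then $Q\le0$ because $H\le M$. Assume now that $\xi_3>\xi_2$.

*Case 1: $\xi_2<\xi_1$.* The integrand is at most $-(\Xi+1)$ on $[\xi_2,\xi_1)$, at most $\xi_1-\xi_2$ on $[\xi_1,1)$, and nonpositive afterwards. Hence $Q\le0$.

*Case 2: $\xi_1\le\xi_2$.* Write $\delta_j=\delta(\xi_j)$, and let $l\le h$ be the length of $[\xi_2,\xi_3]\cap[1,c]$. If $l=0$, then $Q\le0$. Otherwise (3.5) gives
$$Q\le-2s(\delta_1-\delta_2)\delta_2+l\big(V(\delta_1)-V(\delta_2)\big)\le lV(\delta_1-\delta_2)\le s(\xi_1-\xi_2)^2+t(\xi_2-\xi_3)^2.$$

Extend $\ell$ to $I^2$ by replacing each argument with its minimum with $c$. This preserves (A1)–(A3) and (1). Convexity is preserved because $\ell(\xi,\cdot)$ is decreasing.

The one-sided slopes of $\ell(0,\cdot)$ at $1$ are $-U-2s$ and $-1$. Those of $\ell(1,\cdot)$ at $c$ are $-U\le-c$ and $0$. This proves (2). Finally, $c^2+2\ell(1,c)=c^2-2Uh=1-2s+(1-2t)h^2$, which is (3). □

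**Theorem 3.5.** *Suppose that $\theta\sigma\tau>\omega^*$. There is an admissible problem with constants $c_1,c_2$ on a closed convex cone $S\subset\mathbb R^2$, with $N=1$, $T$ Lipschitz and $\Gamma=\{0\}$, that has the following property. For some $p_1$, some $a\in(0,b)$ and some periodic sequence $\lambda_k\in\{a,b\}$, the iteration (1.2) with $u=0$ and $\hat\gamma_k=\gamma$ satisfies $|p_k|\to\infty$ for every $\{\alpha_k\}$ obeying (C1).*

*Proof.* Rescaling the bifunction, we may assume that $b=1$. Choose $s<c_1$ and $t<c_2$ so close to $c_1,c_2$ that, with $\rho$ now denoting $\rho(s,t)$, we have $\kappa>\kappa_0:=\rho\beta/(\rho+\beta)$. With $c$ as in Lemma 3.4, put $D=c(1+\rho/\beta)$ and $\Xi=D/(\sigma\tau)$, and take $\ell$ from that lemma. Note that
$$\rho c^2+\beta(D-c)^2=\kappa_0D^2.\tag{3.6}$$

*Step 1: the bifunction.* Identify $\mathbb R^2$ with $\mathbb C$. For small $\eta>0$, let
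$$S=\{r(1+i\eta\xi):r\ge0,\ \xi\in I\},\qquad L\big(r(1+i\eta\xi),r'(1+i\eta\xi')\big)=\eta^2rr'\ell(\xi,\xi').$$
Then $L$ is continuous and pseudomonotone, and $0\in EP(L)$. In its second argument, $L$ is the perspective of a convex function and is therefore convex.

Take three points with coordinates $(r_j,\xi_j)$ and consecutive distances $d_1,d_2$. With $Q$ as above, the left side of (A3) equals
$$\eta^2\big[r_1r_3Q+r_1(r_3-r_2)\ell(\xi_1,\xi_2)+r_3(r_1-r_2)\ell(\xi_2,\xi_3)\big].$$
For $m=1,2$ and $j=1,2,3$, we have
$$|r_m-r_{m+1}|\le d_m,\qquad\eta r_j|\xi_m-\xi_{m+1}|\le d_m+3\eta\Xi(d_1+d_2).$$
So the left side of (A3) is at most $(s+O(\eta))d_1^2+(t+O(\eta))d_2^2$. Hence (A3) holds with $c_1,c_2$ when $\eta$ is small.

*Step 2: one expanding iteration.* Apply the extragradient step with $\lambda=1$ at $p^0=1$. Let $(r_w,\xi_w)$ and $(r_z,\xi_z)$ be the coordinates of the resulting points $w^0,z^0$. Comparing each objective with its value at $p^0$ shows that $r_w,r_z\to1$ as $\eta\to0$.

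The numbers $\xi_w$ and $\xi_z$ minimize $\ell(0,\xi)+r_w\xi^2/2$ and $r_w\ell(\xi_w,\xi)+r_z\xi^2/2$, respectively. Thus $\xi_w\to1$ and $\xi_z\to c$. Stationarity in $r$ gives $r_z-1=-\eta^2(r_w\ell(\xi_w,\xi_z)+r_z\xi_z^2)$. By Lemma 3.4(3),
$$z^0=1+i\eta c+o(\eta),\qquad|z^0|^2=1-\rho c^2\eta^2+o(\eta^2).$$

For $r>0$, let $\mathcal D_r=\{\mu\ne1:|1-\mu|^2\le r\operatorname{Re}(1-\mu)\}$. This is a closed disc with one boundary point removed, so it is convex. Put
$$q^0=\big(1-\tfrac\omega2+\tfrac\omega2e^{-2i\eta D/\omega}\big)z^0=1+i\eta(c-D)+o(\eta),\qquad p^1=\beta p^0+\gamma q^0.$$
Then $q^0/z^0\in\mathcal D_\omega$ and $|q^0|^2=|z^0|^2+\kappa|q^0-z^0|^2$. By (3.6) and equality in (2.1),
$$|p^1|^2=1+\gamma(\kappa-\kappa_0)D^2\eta^2+o(\eta^2),\qquad\varphi:=-\arg p^1=\gamma(D-c)\eta+o(\eta).$$
Fix $\eta$ so small that $|p^1|>1$, $\varphi>0$ and $\arg z^0>0$. By the choice of $\Xi$, we may also assume that $p^1$ and $y^0=z^0+(q^0-z^0)/(\sigma\tau)$ lie in the interior of $S$.

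*Step 3: return to the initial ray.* For $j=1,\dots,n$, put
$$p^{j+1}=(1-n^{-3/2})e^{i\varphi/n}p^j,\qquad q^j=(p^{j+1}-\beta p^j)/\gamma.$$
We have $|1-q^j/p^j|=O(1/n)$ and $\operatorname{Re}(1-q^j/p^j)\ge n^{-3/2}$. So, for large $n$, the ratio $q^j/p^j$ is interior to $\mathcal D_\omega$, and $\Lambda:=p^{n+1}$ is a real number greater than $1$.

Let $z^j$ be the extragradient image of $p^j$ with step $a$. Since $|L(p,q)|=O(|p||q|)$, we have $z^j\to p^j$ as $a\to0$. Choose $n$ large and then $a$ small. Then $z^0,\dots,z^n$ have distinct arguments, $q^j/z^j\in\mathcal D_\omega$, and each $y^j=z^j+(q^j-z^j)/(\sigma\tau)$ is interior to $S$. Consequently $\mu_j=y^j/z^j\in\mathcal D_\theta$.

*Step 4: the mapping.* Choose Lipschitz functions $\chi_j$ with values in $[0,1]$, small disjoint supports, and $\chi_j(\arg z^j)=1$. Define
$$Tz=\sum_{j=0}^n\chi_j(\arg z)\mu_jz,\qquad T0=0.$$
This is a Lipschitz self-mapping of $S$ with $Tz^j=y^j$. Since $\theta>2$, we have $0\in\mathcal D_\theta$, so $Tz/z\in\mathcal D_\theta$ for $z\neq0$. Hence $F(T)=\{0\}$ and $T$ is $\theta$-generalized demimetric. It is $\Delta$-demiclosed by continuity.

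Start at $p_1=1$, and repeat one step of size $1$ followed by $n$ steps of size $a$. All operations in (1.2) are positively homogeneous. Each period therefore multiplies the iterate by $\Lambda\prod(1-\alpha_k)$, with the product taken over that period. These factors tend to $\Lambda>1$, so $|p_k|\to\infty$. □

**Corollary 3.6.** *The scheme (1.2) converges to $P_\Gamma u$ for all admissible problems and controls if and only if $\theta\sigma\tau\le2$.*

*Proof.* Admissible controls satisfy $\sup\hat\gamma_k<1$, and $\omega^*>2$. On the other hand, $\omega^*\to2$ as $bc_1\to1/2$. Apply Theorems 3.3 and 3.5. □

## 4. Applications

We now take $L_i(p,q)=f_i(q)-f_i(p)$, where $f_i:S\to\mathbb R$ is convex and lsc. Conditions (A1)–(A4) hold with arbitrarily small $c_1,c_2$, and $z_{ki}$ is the proximal point of $p_k$ for $f_i$.

For $\gamma\in(0,1)$ and $\beta=1-\gamma$, let $K(\gamma)$ be the largest constant such that
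$$K(\gamma)\big(\sqrt{E+\gamma^2B^2}+\beta B\big)^2\le E+\beta B^2\qquad(E,B\ge0).\tag{4.1}$$
Thus $K(\gamma)=\min_{r\ge\gamma}(r^2+\beta-\gamma^2)/(r+\beta)^2$. The derivative of this quotient has the sign of $\beta r-\beta+\gamma^2$. The minimizer is therefore $r=\gamma$ if $\gamma\ge1/2$, and $r=1-\gamma^2/\beta$ otherwise. Substitution gives
$$K(\gamma)=1-2/\Omega(\gamma),$$
with $\Omega$ as in (1.3).

**Theorem 4.1.** *Consider an admissible problem of this form. Assume either that $N=1$, or that $f_i=M\,d^2(\cdot,C_i)$ for closed convex sets $C_i\subset S$ and a common $M>0$. Let (C1) hold, $\lambda_k=\lambda>0$, and $\gamma_k\to\gamma\in(0,1)$. Then $p_k\to P_\Gamma u$ in each of the following cases:*

1. *$\theta\sigma\tau<\Omega(\gamma)$;*
2. *$X$ is a Hilbert space and $\theta\sigma\tau<2/\gamma$.*

*Proof.* Increasing $\theta$ if necessary, we may assume that $\kappa\ge0$. Define
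$$E_i(p)=\min_{y\in S}\{d^2(p,y)+2\lambda(f_i(y)-\min f_i)\},\qquad E=\max_iE_i.$$
Then $0\le E\le\Phi$, and $\sqrt E$ is $1$-Lipschitz.

The index $i$ selected at step $k$ satisfies $E_i(p_k)=E(p_k)$. This is trivial for $N=1$. In the other case, $d(p_k,z_{ki})$ and $\sqrt{E_i(p_k)}$ are fixed positive multiples of $d(p_k,C_i)$. Hence, by (2.3),
$$A_k^2\le E(p_k),\qquad\Phi(z_k)\le\Phi(p_k)-E(p_k).\tag{4.2}$$
Let $y$ be the proximal point of $v_k$ for the same $f_i$. Adding (2.2) and (2.3) gives
$$\begin{aligned}d^2(z_k,v_k)&\le\hat\gamma_k^2B_k^2+d^2(v_k,y)+2\lambda(f_i(y)-f_i(z_k))\\&\le\hat\gamma_k^2B_k^2+E(v_k)-E(p_k)+A_k^2.\end{aligned}\tag{4.3}$$

We claim that there are $\mu\in(0,1)$ and $\varepsilon>0$ such that $W=\Phi-\mu E$ satisfies
$$W(v_k)\le W(p_k)-2\varepsilon\big(E(p_k)+E(v_k)+B_k^2\big)\quad\text{for large }k.\tag{4.4}$$
(For a projection in a Hilbert space, $\Phi-E$ is the potential familiar from dual averaging [12].)

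*Case 1.* By (4.2), (4.3) and the triangle inequality,
$$D_k\le\sqrt{E(v_k)+\hat\gamma_k^2B_k^2}+\hat\beta_kB_k.$$
Choose $\nu\in(\kappa/K(\gamma),1)$. For large $k$, (4.1) gives $\kappa D_k^2\le\nu(E(v_k)+\hat\beta_kB_k^2)$. By (3.3) and (4.2),
$$\Phi(v_k)\le\Phi(p_k)+\nu\hat\gamma_kE(v_k)-\hat\gamma_kE(p_k)-(1-\nu)\hat\gamma_k\hat\beta_kB_k^2.$$
Any $\mu\in(\nu\gamma,\gamma)$ now gives (4.4).

*Case 2.* Here $\kappa<\beta$, and $d^2(z_k,v_k)=\hat\beta_kA_k^2+\hat\gamma_kD_k^2-\hat\beta_k\hat\gamma_kB_k^2$. By (4.2) and (4.3),
$$\hat\gamma_kD_k^2\le\hat\gamma_kB_k^2+E(v_k)-\hat\beta_kE(p_k).$$
Inserting this in (3.3) gives
$$\Phi(v_k)\le\Phi(p_k)+\kappa E(v_k)-(\hat\gamma_k+\kappa\hat\beta_k)E(p_k)-\hat\gamma_k(\hat\beta_k-\kappa)B_k^2.$$
Any $\mu\in(\kappa,\gamma+\kappa\beta)$ gives (4.4).

It remains to include the anchor. Since $\sqrt E$ is $1$-Lipschitz,
$$E(p_{k+1})\ge E(v_k)-2\alpha_kd(u,v_k)\sqrt{E(v_k)}\ge(1-\varepsilon)E(v_k)-\alpha_k^2d^2(u,v_k)/\varepsilon.$$
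Together with (3.4) and (4.4), this yields, for large $k$,
$$W(p_{k+1})\le(1-\alpha_k)W(p_k)+\alpha_ke_k-\varepsilon\big(E(p_k)+B_k^2\big),$$
where $e_k=\Phi(u)-(1-\alpha_k-\alpha_k/\varepsilon)d^2(u,v_k)\le\Phi(u)$. Since $W\ge(1-\mu)\Phi$, the sequence $\{p_k\}$ is bounded. By (4.2) and Lemmas 2.1 and 3.2, $W(p_k)\to0$. Hence $p_k\to p^*$. □

The bound $2/\gamma$ is sharp. On $\mathbb R$, take $f=0$, $Tz=(1-\theta)z$, $u=0$ and $\hat\gamma_k=\gamma$. Then $p_{k+1}=(1-\alpha_k)(1-\gamma\omega)p_k$, which diverges if $\omega>2/\gamma$ and $p_1\neq0$.

To show that $\Omega$ is sharp, fix $o\in X$ and put
$$\Psi_z(y)=d^2(y,o)-d^2(z,o)-(1-2/\theta)d^2(z,y).$$
In a Euclidean plane with origin $o$, the function $\Psi_z$ is convex, and
$$\sigma\tau\,\Psi_z(y)=|q|^2-|z|^2-\kappa|q-z|^2\quad\text{for }q=(1-\sigma\tau)z+\sigma\tau y.\tag{4.5}$$

**Lemma 4.2.** *Let $\theta>2$. Let $z_j$ be distinct points of $X$, with finitely many in each bounded set. Suppose that $\Psi_{z_j}<0$ on a path $\pi_j:[0,1]\to X$ from $o$ to $y_j$. Then there is a continuous, $\Delta$-demiclosed, $\theta$-generalized demimetric $T:X\to X$ with $F(T)=\{o\}$ that equals $y_j$ near $z_j$.*

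*Proof.* The path $\pi_j$ is compact and misses $z_j$. Choose disjoint closed balls of radius at most $1$ about the $z_j$. Take them so small that the $j$th ball has positive distance from $\pi_j$, and that $\Psi_z<0$ on $\pi_j$ for every $z$ in it.

On the $j$th ball, set $Tz=\pi_j(\chi_j(z))$, where $\chi_j$ is a continuous cutoff equal to $1$ near the center and $0$ near the boundary. Elsewhere, set $Tz=o$. Then $\Psi_z(Tz)\le0$ for all $z$, which is (1.1). The displacement $d(z,Tz)$ is bounded away from zero on each ball and equals $d(z,o)$ outside the balls. So every bounded sequence with $d(z,Tz)\to0$ converges to $o$. □

**Theorem 4.3.** *Fix any weights satisfying (C1) and (C2), and any steps $\lambda_k\in[a,b]\subset(0,\infty)$. Suppose that $\theta\sigma\tau>\sup_k\Omega(\hat\gamma_k)$, as is always the case when $\theta\sigma\tau>9/2$. Then there are a Hadamard space $X=S$ and an admissible problem with $N=1$, $f=M\,d^2(\cdot,C)$, $T$ continuous and $\Gamma=\{o\}$, such that $d(p_k,o)\to\infty$ for $u=o$ and some $p_1$.*

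*Proof.* Glue a Euclidean half-plane to $\mathbb R^3$ along each line through the origin $o$. The resulting space $X$ is CAT(0) by Reshetnyak's gluing theorem [6, Theorem II.11.1], since every triangle involves only finitely many half-planes. It is complete, since a Cauchy sequence either eventually stays in one half-plane or approaches $\mathbb R^3$. A glued half-plane and any half-plane of $\mathbb R^3$ with the same boundary together form an isometric copy of $\mathbb R^2$.

For small $\eta>0$, let $C=\mathbb R^2\times\{0\}$, $M=\eta^{-2}$, and
$$e(\varphi)=(\cos\eta\cos\varphi,\ \cos\eta\sin\varphi,\ \sin\eta).$$
The closure of $\{\hat\gamma_k\}$ is compact in $(0,1)$, and $\kappa>K$ on it. By the definition of $K$ and compactness, there are $\varepsilon>0$ and finitely many nondegenerate compact intervals in $(0,\infty)$ with the following property. For each $k$, every $l$ in one of these intervals satisfies
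$$\kappa\big(\sqrt{1+\hat\gamma_k^2l^2}+\hat\beta_kl\big)^2\ge1+\hat\beta_kl^2+3\varepsilon/\hat\gamma_k.\tag{4.6}$$
Choose such numbers $l_k$ so that the angles $\varphi_1=0$, $\varphi_{k+1}=\varphi_k+\eta\hat\gamma_kl_k$ are distinct modulo $2\pi$. Define $R_1=1$ and
$$p_k=R_ke(\varphi_k),\qquad v_k=(1+\varepsilon\eta^2)R_ke(\varphi_{k+1}),\qquad R_{k+1}=(1-\alpha_k)(1+\varepsilon\eta^2)R_k.$$
Then $R_k\to\infty$. We construct $T$ so that this is the orbit of (1.2).

The proximal point $z_k$ of $p_k$ is obtained by dividing its last coordinate by $1+2\lambda_kM$. These points are distinct and tend to infinity. Let $H_k$ be the half-plane glued along $\mathbb Rv_k$. In the plane containing $p_k$ and $H_k$, put $q_k=(v_k-\hat\beta_kp_k)/\hat\gamma_k$. Then $q_k\in H_k$ and $v_k=\hat\beta_kp_k\oplus\hat\gamma_kq_k$.

For the following estimates, which are uniform in $k$, rescale so that $R_k=1$. The components of $p_k,q_k,z_k$ along $\mathbb Rv_k$ are $1+O(\eta^2)$. Up to $O(\eta^2)$, their distances from this line are, respectively,
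$$\eta\hat\gamma_kl_k,\qquad\eta\hat\beta_kl_k,\qquad\eta\sqrt{1+\hat\gamma_k^2l_k^2}.$$
In the plane containing $z_k$ and $H_k$, the points $z_k$ and $q_k$ lie on opposite sides of the line. Therefore
$$d(z_k,q_k)=\eta\big(\sqrt{1+\hat\gamma_k^2l_k^2}+\hat\beta_kl_k\big)+O(\eta^2).$$
Moreover, $d^2(z_k,o)=1-\eta^2+O(\eta^3)$, and equality in (2.1) gives
$$d^2(q_k,o)=1+\eta^2\big(\hat\beta_kl_k^2+2\varepsilon/\hat\gamma_k\big)+O(\eta^3).$$
By (4.6), $d^2(q_k,o)<d^2(z_k,o)+\kappa d^2(z_k,q_k)$ for all $k$, once $\eta$ is small.

In the plane containing $z_k$ and $H_k$, put $y_k=z_k+(q_k-z_k)/(\sigma\tau)$. By (4.5), $\Psi_{z_k}(y_k)<0$. Since $\theta>2$, we also have $\Psi_{z_k}(o)<0$. By convexity in this plane, $\Psi_{z_k}<0$ on $[o,y_k]$. Lemma 4.2 provides $T$. □

## 5. Examples

The first example is an explicit counterexample to [11, Theorem 3.1] with a constant step.

**Example 5.1.** Let $S=\mathbb C$ and $L(p,q)=\operatorname{Re}\big(ip\,\overline{(q-p)}\big)$. This bifunction is monotone, with $c_1=c_2=1/2$. The mapping $Tz=(-8+9i)z$ is $18$-generalized demimetric. Take $\sigma=1/2$, $\tau=1/3$, $\lambda_k=4/5$, $\hat\gamma_k=1/2$ and $u=0$. Then
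$$z_k=(0.36-0.8i)p_k,\qquad q_k=(1.02+0.94i)p_k,\qquad p_{k+1}=(1-\alpha_k)(1.01+0.47i)p_k.$$
Every nonzero orbit is unbounded. Here $\omega=3$, while $\omega^*=3-\sqrt{2/3}$. If $L$ is replaced by $0$, the iteration converges by Theorem 4.1.

The second example shows that the threshold $\Omega$ does not depend on the branching geodesics used in Theorem 4.3.

**Example 5.2.** Let $\lambda_k=\lambda$, $\hat\gamma_k=\gamma$ and $\theta\sigma\tau>\Omega(\gamma)$. We construct an admissible minimization problem on a three-dimensional Hadamard manifold for which (1.2) does not converge. Choose $l>0$ with
$$\kappa\big(\sqrt{1+\gamma^2l^2}+\beta l\big)^2>1+\beta l^2.\tag{5.1}$$

*The manifold.* For small $\eta>0$, put $\delta=\eta\gamma l/2$ and $\nu=\eta^3$. Choose positive smooth convex functions $g_1,g_2$ on $\mathbb R$ such that

- $g_1(r)=r$ for $r\ge1/2$, and $g_1(0)\le\nu$;
- $g_2$ is even, $g_2=1$ on $[-\delta,\delta]$, and $g_2\ge1/\nu$ outside $[-\delta-\nu,\delta+\nu]$.

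Give $Y=\mathbb R^2$ the metric $g_Y=d\xi^2+g_2(\xi)^2d\zeta^2$, and give $X=\mathbb R\times Y$ the metric $dr^2+g_1(r)^2g_Y$. A warped product of Hadamard manifolds with a convex warping function is a Hadamard manifold [4], so both $Y$ and $X$ are. The surface lying over a geodesic of $Y$ is totally geodesic. Its part $r\ge1/2$ is flat, with $r$ and arclength in $Y$ as polar coordinates.

*The points.* Let $o=(0,0,0)$ and $C=\{\zeta=0\}$. The set $C$ is convex, being the fixed set of a reflection. Put
$$p_\pm=(1,\pm\delta,\eta),\qquad z_\pm=P_Cp_\pm=(\cos\eta,\pm\delta,0).$$
Extending geodesics, define $q_\pm$ and $y_\pm$ by
$$p_\mp=\beta p_\pm\oplus\gamma q_\pm,\qquad q_\pm=(1-\sigma\tau)z_\pm\oplus\sigma\tau y_\pm.$$
A computation in the surface over the line $\zeta=\eta$ shows that $q_+$ has coordinates
$$r^2=1+\beta l^2\eta^2+O(\eta^4),\qquad\xi=-\delta-\beta l\eta+O(\eta^3),\qquad\zeta=\eta.$$

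The geodesic of $Y$ joining the projections of $z_+$ and $q_+$ has length $O(\eta)$. After it last crosses $\xi=-\delta-\nu$, its $\zeta$-coordinate changes by $O(\nu\eta)$. Since $g_2\ge1$, its length is at least $\eta(\sqrt{1+\gamma^2l^2}+\beta l)-O(\eta^2)$.

The segment $[z_+,y_+]$ lies in the flat part of the surface over this geodesic. It is mapped isometrically into $\mathbb C$ by
$$\Pi(r,x)=\max\{r,0\}\exp\big(i\,d_Y(x,(\delta,0))\big).$$
By (4.5), (5.1) and convexity, the planar function $\Psi_{\Pi z_+}$ is at most $-c_0\eta^2$ on $[0,\Pi y_+]$, where $c_0>0$ is independent of $\eta$.

*The mapping.* Join $o$ to $y_+$ by a path of length $O(\nu)$ in $\{r=0\}$, followed by a radial segment. The map $\Pi$ sends this path into $[0,\Pi y_+]$, and it is $1$-Lipschitz because $g_1(r)\ge r$. Also $d(\cdot,o)\le r+O(\nu)$ on the path, and $d(z_+,o)\ge\cos\eta$. Since $1-2/\theta>0$, it follows that $\Psi_{z_+}\le-c_0\eta^2+O(\eta^3)<0$ on the path for small $\eta$. By symmetry, the same holds for $z_-$.

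Fix such an $\eta$. Lemma 4.2 gives a mapping $T$ with $F(T)=\{o\}$ that equals $y_\pm$ within some distance $2\varepsilon$ of $z_\pm$. We may assume that $2\varepsilon<d(p_+,p_-)$.

*The orbit.* Put $\varepsilon'=\gamma\sigma\tau\varepsilon/2$. Take $f=M\,d^2(\cdot,C)$, with $M$ so large that the proximal points of $p_\pm$ lie within $\varepsilon'$ of $z_\pm$. If $d(p_k,p_\pm)\le\varepsilon$, then $d(z_k,z_\pm)\le\varepsilon+\varepsilon'$, so $Tz_k=y_\pm$. Convexity of the metric gives
$$d(v_k,p_\mp)\le\beta\varepsilon+\gamma(1-\sigma\tau)(\varepsilon+\varepsilon')\le\varepsilon-\varepsilon'.$$
Given any anchor $u$, choose $\{\alpha_k\}$ satisfying (C1) with $\alpha_k(d(u,p_\pm)+\varepsilon)\le\varepsilon'$. Then $d(p_{k+1},p_\mp)\le\varepsilon$. Every orbit starting within $\varepsilon$ of $p_+$ therefore alternates between two balls at positive distance and does not converge.

## 6. Conclusion

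For variable steps, the scheme of [11] converges on all admissible problems exactly when $\theta\sigma\tau\le\omega^*$. For convex minimization with a constant step and weights tending to $\gamma$, the threshold is $2/\gamma$ in Hilbert spaces and $\Omega(\gamma)\le9/2$ in Hadamard spaces and on Hadamard manifolds. We have not treated equality in these last two thresholds. Since Theorem 3.5 uses two step sizes, the exact threshold for general bifunctions with one prescribed constant step also remains open.
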